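# Cosine Measures and the Oracle Complexity of Functions with Curvature Bounded Above Along Polling Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vicente's worst case bound of $\mathcal O(n^2\epsilon^{-2})$ evaluations for direct search needs only an upper bound on the curvature of the objective function along the polling directions. In this paper we ask what any deterministic derivative-free method can guarantee under that hypothesis, when the guarantee may not depend on the global Lipschitz constant of the gradient.

For $n\ge256$ and small $\epsilon$, we prove that the order $n^2\epsilon^{-2}$ cannot be improved, not even by a logarithm, for any polling set with $\mathcal O(n)$ unit vectors. Direct search is thus optimal in this model when the set also has cosine measure of order $1/\sqrt n$.

This follows from lower and upper bounds valid for every finite positive spanning set of unit vectors. They are stated in terms of a sequence of higher cosine measures, and they differ by a factor $\mathcal O(\log n)$ whenever the ordinary cosine measure is at least a constant multiple of $1/\sqrt n$. Among the sets with at most $m$ vectors, $2n\le m\le 2^n$, the least complexity has exact order $n^2\epsilon^{-2}/\log(2m/n)$.

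**Keywords:** derivative-free optimization, direct search, lower complexity bounds, cosine measure, Gelfand widths

## 1 Introduction

Directional direct search minimizes $f:\mathbb R^n\to\mathbb R$ by comparing $f(x)$ with the values $f(x+\alpha d)$, where $d$ runs through a positive spanning set $D$. Vicente [16] showed that, under a sufficient decrease condition, a gradient of norm at most $\epsilon$ is reached after $\mathcal O(|D|\,\mathrm{cm}(D)^{-2}\epsilon^{-2})$ evaluations, where $\mathrm{cm}(D)$ is the cosine measure. For coordinate search this is $\mathcal O(n^2\epsilon^{-2})$. He also read the result as an upper bound on the oracle complexity of a problem class.

Dodangeh, Vicente, and Zhang [5] proved that $|D|\,\mathrm{cm}(D)^{-2}$ is always at least a multiple of $n^2$. Their theorem concerns the expression in the upper bound, and it does not produce a difficult function. In fact, for a Lipschitz constant of order one, gradient descent with finite differences needs only $\mathcal O(n\epsilon^{-2})$ evaluations. The second factor $n$ may therefore look like a defect of polling.

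However, the analysis of polling uses much less than a Lipschitz gradient. All it needs is
$$
f(x+\alpha d)\le f(x)+\alpha\nabla f(x)^\top d+\frac\nu2\alpha^2\qquad(x\in\mathbb R^n,\ \alpha\in\mathbb R,\ d\in D). \tag{1}
$$
The Lipschitz constant $\Lambda$ of $\nabla f$ can be far larger than $\nu$, and it plays no role. We are led to the following problem class, where $D$ is a finite positive spanning set of unit vectors.

| | |
|---|---|
| Model: | $f$ satisfies (1), $\nabla f$ is $\Lambda$-Lipschitz, and $f(x_0)-\inf f\le\Delta$ |
| Oracle: | exact value of $f$ at any point of $\mathbb R^n$ |
| $\epsilon$-solution: | a point $x$ with $\Vert\nabla f(x)\Vert\le\epsilon$ |

Let $\mathcal N_\Lambda(D)$ be the least number of evaluations with which a deterministic method solves every problem in the class. The method knows $D,x_0,\nu,\Lambda,\Delta,\epsilon$ and is otherwise unrestricted. We study
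$$\mathcal N(D)=\sup_{\Lambda>0}\mathcal N_\Lambda(D),$$
which is the best guarantee that, like the one for direct search, does not involve $\Lambda$.

We attach to $D$ numbers $\mathrm{cm}_0\le\dots\le\mathrm{cm}_{n-1}$, where $\mathrm{cm}_r$ is the cosine measure of $D\cup-D$ after the worst $r$ dimensions have been discarded. For $n\ge256$ and $\epsilon^2\le c\,\nu\Delta$ we prove
$$
c\,\max_{128\le r<n}\frac{r}{\mathrm{cm}_r^2}\ \le\ \frac{\mathcal N(D)}{\nu\Delta\epsilon^{-2}}\ \le\ C\left(\frac{\log n}{\mathrm{cm}_0^2}+\sum_{r=0}^{n-1}\frac1{\mathrm{cm}_r^2}\right). \tag{2}
$$
When $|D|=\mathcal O(n)$, the left side is at least of order $n^2$. Hence no search step, model, ordering, or other deterministic device improves Vicente's bound under (1). The dimension is not required to grow as $\epsilon\to0$. For larger sets, the right side of (2) comes from a new method whose bound can be much smaller than that of polling.

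Section 2 introduces the higher cosine measures, and Section 3 gives the upper bounds. The resisting oracle, which is the main part of the work, is built in Section 4. Section 5 derives the lower bounds and compares them with earlier work, and Section 6 discusses their limits. The letters $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

## 2 Higher cosine measures

Recall from [9] that $\mathrm{cm}(D)=\min_{\|v\|=1}\max_{d\in D}v^\top d$. Condition (1) does not distinguish $d$ from $-d$, so we work with the norm
$$|v|_D=\max_{d\in D}|v^\top d|\le\|v\|.$$

**Definition 2.1** For $r=0,\dots,n-1$, let
$$
\mathrm{cm}_r=\mathrm{cm}_r(D)=\max_{\dim E=r}\ \min_{v\perp E,\ \|v\|=1}|v|_D,
$$
and let $E_r$ be a subspace attaining the maximum. For $r\ge n$, put $E_r=\mathbb R^n$.

One has $\mathrm{cm}(D)\le\mathrm{cm}_0\le\dots\le\mathrm{cm}_{n-1}\le1$. The inner minimum is a cosine measure relative to a subspace, a notion studied in [1]. The numbers $1/\mathrm{cm}_r$ are the Gelfand widths of the body $\{v:|v|_D\le1\}$. The lower bound will use $D$ only through the following consequence of the definition:
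$$
\text{if }\dim E\le r,\text{ there is }v\perp E\text{ with }\|v\|=1/\mathrm{cm}_r\text{ and }|v|_D\le1. \tag{3}
$$

The next estimate is classical in the language of widths [3, 7]. We include the short argument.

**Lemma 2.1** *If $|D|=m$ and $h=n-r\ge1$, then $\mathrm{cm}_r^2\le32\log(4m/h)/h$.*

**Proof.** Let $g$ be a standard Gaussian vector in $E_r^\perp$, and define $\lambda>0$ by $e^{-\lambda^2/2}=h/(4m)\le1/4$. For each $d\in D$, the event $|g^\top d|\le\lambda$ has probability at least $1-e^{-\lambda^2/2}$. By Šidák's inequality [13], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$\Pr(|g|_D\le\lambda)\ge(1-h/(4m))^m\ge e^{-h/2}.$$
On the other hand,
$$\Pr(\|g\|^2\le h/16)\le e^{15h/32}\,\mathbb E\,e^{-15\|g\|^2/2}=e^{15h/32}4^{-h}<e^{-h/2}.$$
Some $g\perp E_r$ therefore satisfies $|g|_D/\|g\|\le4\lambda/\sqrt h$. ∎

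## 3 Upper complexity bounds

We first check that the argument of [16] needs only (1). Since $\nu$ is known, a fixed step size is enough.

**Theorem 3.1** *Direct search gives $\mathcal N(D)\le1+|D|\left(1+2\,\mathrm{cm}(D)^{-2}\nu\Delta\epsilon^{-2}\right)$.*

**Proof.** Poll with $\alpha=\mathrm{cm}(D)\epsilon/\nu$, accept a decrease larger than $\nu\alpha^2/2$, and stop at the first unsuccessful poll. If $\|\nabla f(x)\|>\epsilon$, some $d\in D$ has $\nabla f(x)^\top d<-\nu\alpha$, and the poll succeeds by (1). There are at most $2\Delta/(\nu\alpha^2)$ successful polls. ∎

The next method estimates the gradient on subspaces of doubling dimension. It moves as soon as the decrease it can guarantee pays for the evaluations spent. Set
$$
L=\lceil\log_2(n+1)\rceil,\qquad U(D)=\frac L{\mathrm{cm}_0^2}+\sum_{r=0}^{n-1}\frac1{\mathrm{cm}_r^2},\qquad \theta=\frac{\epsilon}{10\sqrt{U(D)}},
$$
and let $r_i=2^iL$, $\theta_i=\theta\sqrt{r_i}$, and $\zeta=\theta/(2\sqrt n+4L)$. To *measure* a vector $s$ with $\|s\|\le1$ means to compute the forward difference along $s$ with step $2\zeta/\Lambda$. This takes one evaluation and gives $\nabla f(x)^\top s$ with error at most $\zeta$.

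**Algorithm 3.1 (Doubling subspace search)**

Start at $x=x_0$ and repeat the following.

1. **Subspace step.** Evaluate $f(x)$. Set $S_{-1}=\{0\}$ and $g_{-1}=0$. For $i=0,1,\dots$:
   - Let $S_i=S_{i-1}+E_{r_i}+\mathrm{span}\{g_{i-1}\}$. Extend the orthonormal basis of $S_{i-1}$ to $S_i$, and measure the new basis vectors. Let $\hat g_i\in S_i$ have the measured coordinates.
   - Let $g_i$ minimize $|\cdot|_D$ among the vectors whose projection onto $S_i$ is $\hat g_i$.
   - If $|g_i|_D>\theta_i$, go to Step 2. Otherwise, if $r_i\ge n$, stop and return $x$.
2. **Bisection step.** Choose $s\in S_i\cap\mathrm{conv}(D\cup-D)$ with $s^\top\hat g_i=|g_i|_D$. Write it as a convex combination, with positive weights, of at most $n+1$ vectors of $D\cup-D$. Split these vectors into two halves, renormalize the weights in each half, measure both combinations, and keep the half with the larger measurement. Repeat until one vector $d$ remains.
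3. **Update.** Replace $x$ by $x-\frac{\theta_i}{2\nu}d$.

The vector $s$ exists by the Hahn–Banach theorem, because $\mathrm{conv}(D\cup-D)$ is the unit ball of the norm dual to $|\cdot|_D$.

**Theorem 3.2** *Algorithm 3.1 gives $\mathcal N(D)\le n+1+4800\,U(D)\,\nu\Delta\epsilon^{-2}$.*

**Proof.** Write $g=\nabla f(x)$. The vector $\hat g_i$ is within $\zeta\sqrt n$ of the projection of $g$ onto $S_i$.

Suppose that Step 2 is entered with index $i$. Then $g^\top s\ge\theta_i-\zeta\sqrt n$. There are at most $L$ halvings, and each loses at most $2\zeta$, so $g^\top d\ge\theta_i/2$. By (1), the update lowers $f$ by at least $\theta^2r_i/(8\nu)$. The iteration uses at most $1+\dim S_i+2L\le6r_i$ evaluations. All such iterations together therefore use at most $48\nu\Delta/\theta^2$ evaluations, and the final iteration uses $n+1$.

Suppose now that the method stops with index $I$, so that $g_I=\hat g_I$. Put $h_i=g_{i+1}-g_i$ for $-1\le i<I$. Then $h_i\perp S_i$, and $S_i$ contains $g_{-1},\dots,g_{i-1}$. Hence $h_i\perp h_l$ whenever $l\le i-2$. Separating even and odd indices gives $\|g_I\|^2\le2\sum_i\|h_i\|^2$.

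We have $\|h_{-1}\|^2\le\theta^2L/\mathrm{cm}_0^2$. For $0\le i<I$, the relation $h_i\perp E_{r_i}$ gives
$$
\|h_i\|^2\le\frac{(\theta_i+\theta_{i+1})^2}{\mathrm{cm}_{r_i}^2}\le\frac{6\theta^2r_i}{\mathrm{cm}_{r_i}^2}\le12\theta^2\sum_{r_i/2<r\le r_i}\frac1{\mathrm{cm}_r^2}.
$$
Thus $\|g_I\|^2\le24\theta^2U(D)<\epsilon^2/4$, and $\|g\|\le\epsilon/2+\zeta\sqrt n\le\epsilon$. ∎

## 4 A resisting oracle

Fix $r$ with $128\le r<n$ and an integer $J\ge1$. Put
$$W=1/\mathrm{cm}_r\ge1,\qquad M=\lfloor(r-30)/3\rfloor\ge r/4.$$
A deterministic method submits $JM$ points, one at a time. We group them into batches $0,\dots,J-1$ of $M$ points each. Using (3), choose mutually orthogonal vectors $u_1,\dots,u_{30}$ with $\|u_i\|=W$ and $|u_i|_D\le1$, and let
$$y(x)=(u_1^\top x,\dots,u_{30}^\top x)\in\mathbb R^{30}.$$

The difficult function will be a smoothed minimum of wells of increasing depth, centered along a path in $\mathbb R^{30}$. After each batch the path is extended, and the new wells must not lower the values already reported. The path avoids most of the old points. The others are kept high by ridges along vectors orthogonal to them. Ridges add curvature, so each well can carry only a few, and a hierarchy of scales decides when a ridge may be dropped.

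**Scales.** Let $R_1$ be a large absolute constant that is a power of two. Let $R_{i+1}$ be the least power of two not smaller than $R_i^{1.1}$. Inequalities below that compare different powers hold because $R_1$ is large. In particular,
$$R_{i+2}\le R_i^{5/4},\qquad R_{i+3}\le R_i^{7/5},\qquad \sum_{i\ge1}R_{i+1}/R_{i+2}\le1.$$

Put $N_i=R_{i+2}/R_3$, so that $N_1=1$ and $N_i$ divides $N_{i+1}$. An *$i$-block* is a set $\{a,\dots,a+N_i-1\}$ whose *start* $a\ge0$ is a multiple of $N_i$. The *level* $\ell(j)$ of $j\ge1$ is the largest $i$ such that $N_i$ divides $j$. We set $\ell(0)=\infty$ and $R_\infty=\infty$.

For $b\le j$, let $\mathrm{lag}(b,j)$ be the least $h\ge1$ such that $b$ and $j$ lie in the same $(h+1)$-block. If $b<j$, this is the largest level occurring in $(b,j]$.

Let $T_j=R_{\ell(j)+1}$, $t_0=0$, and $t_j=t_{j-1}+T_j$. If $j$ lies in the $i$-block starting at $a$, then
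$$
t_j-t_a\le(j-a)\sum_{h\ge1}\frac{R_{h+1}}{N_h}\le R_3(j-a)\le R_{i+2}. \tag{4}
$$
In particular, $t_J\le R_3J$.

**The path.** Let $z_0=0$. When batch $j-1$ is complete, we choose $z_j\in\mathbb R^{30}$ in
$$
\Omega_j=\{z:\ \|z-z_a\|\le T_j/8,\ \ \|z-z_{j-1}\|\ge T_j/16\},
$$
where $a<j$ is the start of the $(\ell(j)+1)$-block containing $j$. Passing repeatedly from an index to such a start raises the level each time. Hence, for any $j$ in an $i$-block with start $a$,
$$
\|z_j-z_a\|\le\sum_{h<i}R_{h+1}/8\le R_i/4. \tag{5}
$$
Since $j-1$ and $j$ lie in the same $(\ell(j)+1)$-block, we also have
$$
T_j/16\le\|z_j-z_{j-1}\|\le3T_j/8. \tag{6}
$$

Let $x$ be a point of a batch $b<j$. We say that $x$ is

- *near vertex $j$* if $b$ and $j$ lie in the same $(\ell(j)+1)$-block and $\|y(x)-z_j\|<4R_{\ell(j)}$;
- *near segment $j$* if $q=\|y(x)-z_{j-1}\|$ is at least $R_{\mathrm{lag}(b,j-1)}$ and the distance from $y(x)$ to $[z_{j-1},z_j]$ is less than $q^{4/5}$.

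**Lemma 4.1** *The point $z_j\in\Omega_j$ can be chosen so that $\ell(j)n_1+n_2\le M$, where $n_1$ and $n_2$ count the points near vertex $j$ and near segment $j$, respectively.*

**Proof.** Draw $z_j$ uniformly from $\Omega_j$, which fills at least half of a ball of radius $T_j/8$. Write $\ell=\ell(j)$.

At most $MN_{\ell+1}\le MR_\ell^{7/5}$ points can be near the vertex. Each of them is so with probability at most $C(R_\ell/R_{\ell+1})^{30}\le CR_\ell^{-3}$.

At most $MR_h^{7/5}$ points have $\mathrm{lag}(b,j-1)=h$. If one of them is near the segment, then $z_j$ is within $T_jq^{-1/5}$ of the line through $z_{j-1}$ and $y(x)$. This has probability at most $Cq^{-29/5}\le CR_h^{-5}$.

The expectation of $\ell n_1+n_2$ is thus at most $CM\big(\ell R_\ell^{-8/5}+\sum_hR_h^{-18/5}\big)\le M$. ∎

Fix such a $z_j$. Note that no point is near a vertex of level larger than $M$. Define
$$
\mathcal A_j=\{a\ge1:\ a\le j<a+N_{\ell(a)},\ \ \ell(a)\le M\}.
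$$
Because blocks are nested, the elements of $\mathcal A_j$ have distinct levels, so $|\mathcal A_j|\le M$. For the same reason, $\mathcal A_e\subset\mathcal A_j$ whenever $e$ is the start of a block containing $j$. Also, $\mathcal A_{j+1}\subset\mathcal A_j\cup\{j+1\}$.

Immediately after $z_j$, we choose $v_j\in\mathbb R^n$ with $\|v_j\|=W$ and $|v_j|_D\le1$, orthogonal to

- $u_1,\dots,u_{30}$ and all $v_a$ with $a\in\mathcal A_{j-1}$;
- all points of batch $j-1$;
- all points near vertex $j$ or near segment $j$.

These are at most $30+3M\le r$ vectors, so (3) applies.

**The wells.** Let $A=R_2^2$, $\iota=1/(10\sqrt A)$, and $w_\tau=1+\iota\tau$. The ridge profiles are
$$
\psi_0(s)=\tfrac1{16}(1-|s|)_+^2,\qquad \psi_\tau(s)=Aw_\tau^{-1/2}(w_\tau-|s|)_+^2\quad(\tau\ge1).
$$
Their heights satisfy
$$
\psi_\tau(0)=Aw_\tau^{3/2}\ge\max\{A,\,4\tau^{3/2}\}\qquad(\tau\ge1). \tag{7}
$$

Write each integer $\sigma\in[0,t_J)$ as $\sigma=t_j+\tau$ with $0\le\tau<T_{j+1}$, and let $Z_\sigma=z_j+(\tau/T_{j+1})(z_{j+1}-z_j)$. Define
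$$
B_\sigma(y)=-\sigma+\begin{cases}\sqrt{1+\|y-z_j\|^2}-1+(\|y-z_j\|-R_{\ell(j)})_+^2,&\tau=0,\\ \|y-Z_\sigma\|^2,&\tau>0,\end{cases}
$$
and
$$
H_j(x)=\sum_{a\in\mathcal A_j}\psi_{T_a}(v_a^\top x),\qquad P_\sigma(x)=B_\sigma(y(x))+H_j(x)+\psi_\tau(v_{j+1}^\top x).
$$

A *branch* of $P_\sigma$ is obtained by replacing $|s|$ by $s$ or by $-s$, separately in each of its ridges. Thus $P_\sigma$ is the minimum of at most $2^{M+1}$ branches. Every branch $Q$ is convex, continuously differentiable, and at least $-t_J$.

The gradient of $B_\sigma$ is $3$-Lipschitz. The ridges in $H_j$ have distinct levels, so the second derivatives of all ridge profiles in a branch sum to at most
$$2A\Big(1+\sum_{i\ge1}w_{R_{i+1}}^{-1/2}\Big)\le C.$$
Since $|u_i|_D\le1$ and $|v_a|_D\le1$, it follows that
$$
\text{every branch satisfies (1) with }\nu=C\text{ and has a }CW^2\text{-Lipschitz gradient.} \tag{8}
$$

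The wells have two properties that we need. The first is that the bottom of each well is undercut by the next one. Put $c_1=\iota/10$.

**Lemma 4.2** *Let $Q$ be a branch of $P_\sigma$, where $\sigma+1<t_J$. If $\|\nabla Q(x)\|\le c_1W$, then $P_{\sigma+1}(x)\le Q(x)-1/2$.*

**Proof.** Write $\sigma=t_j+\tau$, $y=y(x)$, and $s=v_{j+1}^\top x$. Projecting $\nabla Q(x)$ onto the span of the $u_i$ gives $\|\nabla B_\sigma(y)\|\le c_1$, and so $\|y-Z_\sigma\|\le2c_1$. By (6), $\|y-Z_{\sigma+1}\|\le1/2$. Therefore
$$B_{\sigma+1}(y)\le-\sigma-1+\tfrac14\le B_\sigma(y)-\tfrac34.$$

The vector $v_{j+1}$ is orthogonal to the $u_i$ and to the other ridge vectors of $Q$. Projecting onto it shows that the last ridge of $Q$ has slope at most $c_1$ in absolute value. Put $\gamma=(w_\tau-|s|)_+$, which is at most $(w_\tau\pm s)_+$ for either sign.

If $\tau=0$, then $\gamma\le8c_1\le\iota$, and $\psi_1(s)\le A(2\iota)^2=1/25$. If $\tau\ge1$, then $2Aw_\tau^{-1/2}\gamma\le c_1$, and
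$$\psi_{\tau+1}(s)-\psi_\tau(s)\le Aw_\tau^{-1/2}(2\gamma\iota+\iota^2)\le c_1\iota+\tfrac1{100}\le\tfrac1{25}.$$
Finally, if $\sigma+1=t_{j+1}$, then $H_{j+1}(x)\le H_j(x)+\psi_{\tau+1}(s)$, and the new ridge $\psi_0$ adds at most $1/16$. In all cases,
$$P_{\sigma+1}(x)\le P_\sigma(x)-\tfrac34+\tfrac1{25}+\tfrac1{16}\le Q(x)-\tfrac12.\qquad∎$$

The second property is that later wells are invisible at earlier points. We begin by bounding the wells with $\tau=0$ from above.

**Lemma 4.3** *Let $0\le j<J$, $i\ge1$, $y\in\mathbb R^{30}$, and $q=\max\{\|y-z_j\|,R_i\}$. For some $h>i$, the start $e$ of the $h$-block containing $j$ satisfies $B_{t_e}(y)\le-t_j+q^{3/2}$.*

**Proof.** Take the least $h>i$ with $R_h\ge2q$. Then $R_{h-1}\le2q$. By (5), $\|y-z_e\|\le R_h\le R_{\ell(e)}$, so the last term of $B_{t_e}(y)$ vanishes. By (4),
$$B_{t_e}(y)+t_j\le R_{h+2}+R_h\le2(2q)^{7/5}\le q^{3/2}.\qquad∎$$

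**Lemma 4.4** *Let $x$ belong to batch $b$, and let $t_b<\sigma<t_J$. Then $P_\sigma(x)\ge P_{t_e}(x)+1$ for some $e\le b$.*

**Proof.** Write $\sigma=t_j+\tau$ and $y=y(x)$. In each case below, $e$ is the start of a block containing both $b$ and $j$. Thus $e\le b$ and $\mathcal A_e\subset\mathcal A_j$. Since $\psi_0\le1/16$, it suffices to prove
$$
\Gamma:=B_{t_e}(y)-B_\sigma(y)+2\ \le\sum_{a\in\mathcal A_j\setminus\mathcal A_e}\psi_{T_a}(v_a^\top x)+\psi_\tau(v_{j+1}^\top x). \tag{9}
$$
All terms on the right are nonnegative. We will use the following observation twice.

($*$) Suppose that $x$ is near a vertex $a$ of level $i$, and that $j$ lies in the $i$-block starting at $a$. Then $i\le M$ and $a>b\ge e$, so $a\in\mathcal A_j\setminus\mathcal A_e$. Moreover, $v_a^\top x=0$. By (7), the right side of (9) is at least $R_{i+1}^{3/2}$.

Let $j'=j$ if $\tau=0$, and $j'=j+1$ otherwise. Then $j'>b$. Let $i$ be the largest level in $(b,j']$, and let $a$ be the last index of that level in this interval.

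*Case 1: $a\le j$.* The indices $j$ and $j'$ lie in the $i$-block starting at $a$, and $b$ lies in the same $(i+1)$-block as $a$. Put $q=\|y-z_a\|$. By (4), (5), and $\ell(j)\le i$,
$$B_\sigma(y)\ge-t_a-R_{i+2}+(q-2R_i)_+^2.$$
Choose $e$ by Lemma 4.3 applied to $(a,i,y)$. Then
$$\Gamma\le R_{i+2}+\max\{q,R_i\}^{3/2}-(q-2R_i)_+^2+2.$$
If $q\ge4R_i$, this gives $\Gamma\le q^{5/4}+q^{3/2}-q^2/4+2\le0$. If $q<4R_i$, it gives $\Gamma\le R_i^{5/4}+8R_i^{3/2}+2\le R_{i+1}^{3/2}$. In the latter case $x$ is near vertex $a$, and ($*$) proves (9).

*Case 2: $a=j+1$.* Here $\tau\ge1$. Put $h=\mathrm{lag}(b,j)$, $q=\|y-z_j\|$, and $\delta=\|y-Z_\sigma\|$. By (6),
$$\tau\le16(q+\delta),\qquad q\le\delta+3\tau/8.$$
Choose $e$ by Lemma 4.3 applied to $(j,h,y)$. Then
$$\Gamma\le\tau+\max\{q,R_h\}^{3/2}-\delta^2+2.$$
There are three possibilities.

- If $q\ge R_h$ and $\delta\ge q^{4/5}$, then $\Gamma\le32\delta^{5/4}+\delta^{15/8}-\delta^2+2\le0$.
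- If $q\ge R_h$ and $\delta<q^{4/5}$, then $x$ is near segment $j+1$, so $v_{j+1}^\top x=0$. Also $\delta\le q/2$, whence $q\le\tau$ and $\Gamma\le4\tau^{3/2}$. Now (7) proves (9).
- If $q<R_h$, then $\tau-\delta^2\le16R_h+64$, so $\Gamma\le R_{h+1}^{3/2}$. When $b=j$, we have $h=1$ and $v_{j+1}^\top x=0$, and (9) follows from $\psi_\tau(0)\ge A$. When $b<j$, let $a'$ be the last index of level $h$ in $(b,j]$. Then $j$ lies in the $h$-block starting at $a'$, and $b$ lies in the same $(h+1)$-block as $a'$. By (5), $x$ is near vertex $a'$, and ($*$) proves (9). ∎

It remains to specify the answers and to smooth the minimum. Ties between branches need some care, because the Lipschitz constant of the final gradient must be fixed before the method is chosen.

**Theorem 4.1** *There are an absolute constant $C_1$ and a number $\Lambda_1=\Lambda_1(J,M,W)$ with the following property. For every deterministic method there is a function $f$ such that:*

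1. *$f$ satisfies (1) with $\nu=C_1$, and $\nabla f$ is $\Lambda_1$-Lipschitz;*
2. *$f(0)-\inf f\le C_1J$;*
3. *$\|\nabla f\|\ge c_1W/2$ at each of the first $JM$ points that the method submits when run on $f$.*

**Proof.** *A gradient bound.* There is $G=G(J,W)\ge1$ such that, for every outcome of the construction and every branch $Q$,
$$
\|\nabla Q\|\le G\ \text{ on }\{Q\le P_0+2\},\qquad \min\{Q-P_0,2\}\text{ is }G\text{-Lipschitz}. \tag{10}
$$
Indeed, $P_0\le\|y\|+1$, while a branch of $P_\sigma$ with $\sigma>0$ is at least $-t_J+(\|y\|-2t_J)_+^2$. For such a branch, $\|y\|$ and hence $Q$ are bounded in terms of $J$ on $\{Q\le P_0+2\}$. By (8) and $Q\ge-t_J$, we have $\|\nabla Q\|^2\le CW^2(Q+t_J)$, which bounds the gradient. For a branch of $P_0$, we have $\|\nabla B_0\|\le1$, and its only ridge is at most $3$ on that set. The second assertion of (10) follows because $P_0$ is $2W$-Lipschitz.

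*The answers.* Denote the submitted points by $x^1,\dots,x^K$, where $K=JM$. Put $\rho_1=c_1/100$ and $\rho_{l+1}=\rho_l^3/(8G)$.

During batch $b$, call the branches of $P_0,\dots,P_{t_b}$ *available*. Their values at the submitted point are known. The only vector in them not yet chosen is $v_{b+1}$, and it will be orthogonal to that point.

The oracle keeps a modified copy $\tilde Q$ of each branch, initially equal to $Q$. If $x^l$ is at distance at least $\rho_l$ from all earlier points, it picks an available copy that is lowest at $x^l$ and subtracts from it the bump
$$\rho_l^3\left(1-\|x-x^l\|^2/\rho_l^2\right)_+^2.$$
Otherwise it changes nothing. In both cases it then reports the lowest value at $x^l$ of the available copies.

A bump vanishes at all earlier points, so the values at $x^l$ do not change after step $l$. From now on $\tilde Q$ denotes the final copy. The difference $Q-\tilde Q$ takes values in $[0,1/100]$, and its gradient is $1$-Lipschitz and has norm at most $c_1/2$.

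*Separation.* We claim that for each $l$ there is a branch $Q_l$, available at step $l$, such that
$$
\tilde Q(x^l)\ge\tilde Q_l(x^l)+\rho_l^3\quad\text{for every other branch }Q. \tag{11}
$$
Suppose that a bump was subtracted at step $l$, and let $Q_l$ be the branch picked. Then (11) is clear for available branches. The other branches are unmodified at $x^l$, and Lemma 4.4 covers them.

Otherwise $\|x^l-x^k\|<\rho_l$ for some $k<l$, and we take $Q_l=Q_k$. Consider the functions
$$\phi_Q=\min\{Q-P_0,2\}-(Q-\tilde Q).$$
They are $2G$-Lipschitz. They satisfy $\phi_Q\le\tilde Q-P_0$, with equality wherever $\phi_Q\le1$. By induction, at $x^k$ we have $\phi_{Q_k}\le0$ and $\phi_Q\ge\phi_{Q_k}+\rho_k^3$ for every other branch $Q$. Hence, at $x^l$, we have $\phi_{Q_k}\le1$ and
$$\tilde Q-\tilde Q_k\ge\phi_Q-\phi_{Q_k}\ge\rho_k^3-4G\rho_l\ge\rho_k^3/2\ge\rho_l^3.$$
This proves (11). In particular, the $l$-th answer is $\tilde Q_l(x^l)$.

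*Smoothing.* Let $\eta=\rho_K^3/3$, and let the $\xi_Q$ be independent random variables with a fixed smooth even density supported in $[-1,1]$. Define
$$
\mu\big((p_Q)_Q\big)=\mathbb E\min_Q\,(p_Q+\eta\xi_Q),\qquad f(x)=\mu\big((\tilde Q(x))_Q\big).
$$
The function $\mu$ is smooth and concave, and its partial derivatives $\mu_Q$ are nonnegative and sum to one. Consequently,
$$f(x+\alpha d)-f(x)\le\sum_Q\mu_Q\cdot\big(\tilde Q(x+\alpha d)-\tilde Q(x)\big),$$
where the $\mu_Q$ are evaluated at $(\tilde Q(x))_Q$. By (8), $f$ satisfies (1) with an absolute constant.

The second derivatives of $\mu$ are bounded in terms of $\eta$ and the number of branches. Derivatives involving $p_Q$ vanish when $p_Q$ exceeds the smallest argument by more than $2\eta$. Thus only branches with $Q\le P_0+2$ contribute to the derivatives of $f$. By (8), (10), and the chain rule, $\nabla f$ is Lipschitz with a constant depending only on $J,M,W$. This proves item 1. Item 2 follows from $f(0)\le1$, $f\ge-t_J-1$, and $t_J\le R_3J$.

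By (11), $f=\tilde Q_l$ in a neighborhood of $x^l$. So $f$ reproduces every answer, and the method run on $f$ submits the same points. If $\|\nabla Q_l(x^l)\|\le c_1W$, Lemma 4.2 would give a branch lower than $Q_l$ by $1/2$ at $x^l$. This contradicts (11), since the modifications are at most $1/100$. Hence $\|\nabla f(x^l)\|\ge c_1W-c_1/2\ge c_1W/2$. ∎

## 5 Lower complexity bounds

Rescaling the function of Theorem 4.1 gives the left side of (2).

**Theorem 5.1** *There is an absolute constant $c_0\in(0,1]$ such that the following holds. Let $D$ be any finite positive spanning set of unit vectors, let $128\le r<n$, and let $\epsilon^2\le c_0\nu\Delta$. Then, for all $\Lambda$ larger than a threshold depending on $D,r,\nu,\Delta,\epsilon$,*
$$
\mathcal N_\Lambda(D)\ \ge\ \frac{c_0}8\,\frac{r}{\mathrm{cm}_r^2}\,\frac{\nu\Delta}{\epsilon^2}.
$$

**Proof.** We may assume $C_1\ge1$. Put
$$c_0=\left(\frac{c_1}{4C_1}\right)^2,\qquad \lambda=\frac{4C_1\epsilon}{c_1\nu W},\qquad J=\left\lfloor\frac{c_0W^2\nu\Delta}{\epsilon^2}\right\rfloor\ge1,$$
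and let $\Lambda\ge\nu\Lambda_1(J,M,W)/C_1$. Consider a method that makes fewer than $JM$ evaluations. Treat its output as a further submitted point, repeated if necessary.

Running the method on
$$F(x)=\frac{\nu\lambda^2}{C_1}\,f\!\left(\frac{x-x_0}\lambda\right)$$
defines a deterministic method for $f$, to which we apply Theorem 4.1. The resulting $F$ satisfies (1), has a $\Lambda$-Lipschitz gradient, and obeys $F(x_0)-\inf F\le\nu\lambda^2J\le\Delta$. At the output, $\|\nabla F\|\ge2\epsilon$. Thus $\mathcal N_\Lambda(D)\ge JM$, and the result follows from $M\ge r/4$. ∎

In the rest of this section we assume $n\ge256$ and $\epsilon^2\le c_0\nu\Delta$. Write
$$V(D)=\max_{128\le r<n}r/\mathrm{cm}_r^2.$$
Since $U(D)\ge n$, Theorems 3.2 and 5.1 together prove (2).

**Corollary 5.1** *If $\mathrm{cm}_0\ge\kappa/\sqrt n$, in particular if $\mathrm{cm}(D)\ge\kappa/\sqrt n$, then*
$$c\,V(D)\ \le\ \frac{\mathcal N(D)}{\nu\Delta\epsilon^{-2}}\ \le\ C(1+\kappa^{-2})\,V(D)\log n.$$

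**Proof.** We have $V(D)\ge n-1$ and $U(D)\le(L+128)n/\kappa^2+V(D)\sum_{r=128}^{n-1}1/r$. ∎

No logarithm is lost when the polling set is optimized for its cardinality.

**Corollary 5.2** *Every $D$ with at most $m$ vectors satisfies*
$$\mathcal N(D)\ \ge\ c\,\frac{n^2}{\log(2m/n)}\,\frac{\nu\Delta}{\epsilon^2}.$$
*If $2n\le m\le2^n$, some $D$ with at most $m$ vectors satisfies the reverse inequality, with $C$ in place of $c$.*

**Proof.** For the first assertion, use Lemma 2.1 and Theorem 5.1 with $r=\lfloor n/2\rfloor$.

For the second, note that $U(D)\le2n\,\mathrm{cm}(D)^{-2}$. If $m<12n$, take $D=[I\ {-I}]$. Otherwise let $k=\lfloor\log_3(m/(4n))\rfloor$, and split the coordinates into at most $2n/k$ groups of size at most $k$. On the unit sphere of each group choose a $1$-net with at most $3^k$ points, and let $D$ consist of these points and their negatives. Then $|D|\le m$. Every unit vector has norm at least $\sqrt{k/(2n)}$ on some group, and that component has cosine at least $1/2$ with a point of the net. Hence $\mathrm{cm}(D)^{-2}\le8n/k$, and Theorem 3.2 applies. ∎

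We can now return to the polling sets for which the $n^2$ bound of [16, Corollary 3.2] was stated.

**Corollary 5.3** *Let $|D|\le\beta n$ and $\mathrm{cm}(D)\ge\kappa/\sqrt n$. Then*
$$\mathcal N(D)=\Theta\!\left(n^2\nu\Delta\epsilon^{-2}\right),$$
*with constants depending only on $\beta$ and $\kappa$, and direct search attains this order.*

**Proof.** Combine Corollary 5.2 with Theorem 3.1. ∎

Two examples show why the ordinary cosine measure is not enough.

For the minimal positive basis with uniform angles, $\mathrm{cm}(D)=1/n$, so the polling bound has order $n^3$. This set satisfies $\sum_d(v^\top d)^2=\frac{n+1}n\|v\|^2$, whence $\mathrm{cm}_0\ge1/\sqrt n$. By Theorem 3.2 and Corollary 5.2, the true order is $n^2$.

The set $D=\{\pm1\}^n/\sqrt n$ has the same cosine measure as $[I\ {-I}]$. Here $|v|_D=\|v\|_1/\sqrt n$, and the theorem of Garnaev and Gluskin [6] says that $\mathrm{cm}_r^{-2}$ has order $n\min\{1,\log(en/r)/r\}$ for $1\le r<n$. By (2), the factor multiplying $\nu\Delta\epsilon^{-2}$ lies between $cn\log n$ and $Cn\log^2n$, compared with $n^2$ for the coordinate directions.

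The closest lower bounds that we know are those of Xia and Yuan [17] and of Peng, Tang, and Jia [12]. Both papers prove a bound of order $n\nu\Delta\epsilon^{-2}$ for $\nu$-Lipschitz gradients, when $n$ is large compared with $\nu\Delta\epsilon^{-2}$; the bound in [17] also covers randomized methods. In addition, [12] separates deterministic from randomized methods when the Hessian is dominated by one fixed matrix of small trace, again in high dimension. Our bound under (1) is larger than $n\nu\Delta\epsilon^{-2}$ by a factor of order $n$ for the usual polling sets, and it holds for arbitrarily small $\epsilon$ in a fixed dimension.

Several ingredients of Section 4 have precedents. Resisting oracles go back to Nemirovski and Yudin [10], and chains of hidden directions were developed for stationary points in [4]. Keeping a hidden direction orthogonal to a whole batch of evaluations is also the mechanism of [12]. Hidden paths in a fixed dimension were used by Vavasis [15], by Bubeck and Mikulincer [2], and recently in [18, 19], the last of these recursively. What we add is the combination of a path with ridges whose curvatures are summable over the scales. It gives a constant average cost in depth per batch, using nothing about $D$ beyond (3).

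## 6 Final remarks

Determinism is essential. For $D=[I\ {-I}]$, choose a coordinate $i$ uniformly at random, estimate $\partial_if(x)$ by a number $\hat g$ with error at most $\zeta$, and move by $-\hat g/\nu$ along that coordinate. By (1), the decrease is at least $(\partial_if(x)^2-\zeta^2)/(2\nu)$. Over $k$ steps, the average of $\mathbb E\|\nabla f\|^2$ is therefore at most $2n\nu\Delta/k+n\zeta^2$. This is the usual analysis of randomized coordinate descent [11]. For small $\zeta$, a randomly chosen iterate is an $\epsilon$-solution with probability at least $2/3$ after $\mathcal O(n\nu\Delta\epsilon^{-2})$ evaluations.

Corollary 5.3 thus shows that, on this class, randomization gains a factor of order $n$ over every deterministic method. The gain of probabilistic direct search in [8] was a comparison of upper bounds. Sun and Ye [14] asked, for coordinate descent on convex problems, whether all deterministic methods suffer such a gap; our separation concerns a nonconvex class.

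The lower bound has restrictions. Its absolute constant is tiny, and the threshold on $\Lambda$ is very large, because the difficult functions have sharp concave creases. Some largeness is necessary, since finite differences give $\mathcal O(n\Lambda\Delta\epsilon^{-2})$ evaluations. We make no claim for moderate $\Lambda$, or for the smaller class in which the curvature along $D$ is bounded from both sides.

Finally, for general $D$ the two sides of (2) need not match. The lower bound ignores the first 128 cosine measures, and the sign vectors show that a logarithmic gap between the two expressions does occur. Determining the exact order for every polling set remains open.
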